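\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf A short convergence proof for the accelerated barrier flow
of an inequality constrained convex optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
{\bf Abstract.}
This paper gives a short proof of the convergence theorem of Liu, Huang, Long and Li
for an accelerated flow with a logarithmic barrier. We first prove one elementary
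inequality, which controls both the error caused by the barrier and its variation in time.
We then differentiate one Lyapunov function and obtain
$\|X_t-x^*\|_2=O(e^{-\beta_t/2})$, with no Lipschitz condition on the gradient of the objective.
The original proof holds the barrier parameters fixed along the trajectory.
In that case we recover the stated constant and improve it.
When the parameters move, we show that the stated constant is false, and our proof
supplies a correct one. Finally, we examine what survives when the extrapolated point
of the flow may leave the underlying compact set.
\\ \ \\
{\bf Key Words:} Logarithmic barrier; Accelerated flow; Bregman divergence;
Lyapunov function; Convergence rate.
\end{minipage}
\end{center}

\section{Introduction}

Differential equations have become a standard way to study Nesterov's acceleration \cite{N}.
Su et al.\ \cite{SBC} identified the continuous limit of his method, and
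Krichene et al.\ \cite{KBB} gave a mirror version of it.
Wibisono et al.\ \cite{WWJ} obtained a whole family of accelerated flows from a Bregman
Lagrangian, together with a Lyapunov function for each of them.

Inequality constraints can be built into a flow in several ways.
Attouch and Cominetti \cite{AC} and Alvarez and L\'opez \cite{AL} coupled first-order
flows with penalties and barriers. Fazlyab et al.\ \cite{FPPR} used a Newton-type flow and a
logarithmic barrier with a vanishing slack.
More recently, He \cite{H} proved accelerated rates for a primal-dual system, and
Gao and Mart\'inez \cite{GM} did so for a flow filtered by control barrier functions.

We are concerned with the work of Liu et al.\ \cite{LHLL} on the problem
\begin{equation}\label{P}
\min_{x\in\X}f(x),\quad\mbox{s.t.}\ g_i(x)\le0,\ \ i\in I:=\{1,\dots,m\},
\end{equation}
in which $\X\subseteq\R^n$ is compact and convex, $f$ is $m_f$-strongly convex and the $g_i$ are convex.
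They apply the flow of \cite{WWJ} to the barrier of \cite{FPPR}, with barrier parameter
$c=e^{\beta_t}$ and slack $s=e^{-\beta_t}$.
Their main result \cite[Theorem 3.1]{LHLL} states that the trajectory $X_t$ tends to the
solution $x^*$ and that, for $L_f$-smooth $f$,
\begin{equation}\label{C0}
\|X_t-x^*\|_2\le C_0e^{-\beta_t/2},\qquad
C_0=\sqrt{\frac{2\E_0}{m_f}}+\frac2{m_f}\sqrt{2L_f(m+\|\lambda^*\|_1)}.
\end{equation}
Here $\E_0$ is the initial energy and $\lambda^*$ is an optimal multiplier.

Theirs is the only proof we know. It estimates the error of the barrier in function
value, as in \cite[Lemma 1]{FPPR}, through an auxiliary perturbed problem, a sensitivity
inequality and a duality gap bound. It converts this error into a distance by smoothness,
and adds a Lyapunov estimate. Two of these steps need repair.
The conversion \cite[(3.10)]{LHLL} treats $x^*$ as an unconstrained minimizer of $f$.
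Also, the Lyapunov function is differentiated as though $c$ and $s$ were constant.
This paper makes three contributions.
\begin{itemize}
\item We prove the limit and the rate $O(e^{-\beta_t/2})$ with $c$ and $s$ moving
(Theorem \ref{main}). The whole proof consists of Lemma \ref{key} and one differentiation.
It uses no auxiliary problem, no sensitivity analysis and no $L_f$-smoothness, and it never
differentiates the central path.
\item We settle the status of the constant $C_0$. When $c$ and $s$ are held fixed,
Lemma \ref{key} gives (\ref{C0}) in a few lines, with a smaller constant
(Proposition \ref{frozen}). When they move, (\ref{C0}) is false (Example \ref{ex}), so a change
of constant in Theorem \ref{main} is unavoidable.
\item The distance-generating function and its divergence are defined on $\X$ in \cite{LHLL},
and we follow this convention. That paper also mentions strong convexity on $\R^n$, so we
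treat separately the wider setting in which $X_t+e^{-\alpha_t}\dot X_t$ may leave $\X$
(Proposition \ref{wide}). There the limit always holds. So does the rate, except when this point
is unbounded and $\sup_t\dot\beta_te^{-\alpha_t}=1$, in which case we obtain it only up to an extra factor.
\end{itemize}

Section 2 fixes the setting and proves the basic inequality. Section 3 contains the convergence
proof and its complements, and Section 4 concludes.

\section{Preliminaries}

Let $f$ and the $g_i$ be continuously differentiable, and suppose, as in \cite{LHLL}, that
some point of $\X$ satisfies all the constraints strictly. We use two textbook facts.
First, if a differentiable $\sigma$-strongly convex function $\varphi$ attains its minimum over
a convex set at $y$, then every $x$ in that set satisfies
\begin{equation}\label{sc}
\ip{\nabla\varphi(y)}{x-y}\ge0,\qquad \varphi(x)-\varphi(y)\ge\frac\sigma2\|x-y\|_2^2 .
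\end{equation}
Second, under strict feasibility the dual problem has a solution, and each solution
$\lambda^*\in\R^m_+$ satisfies $\min_{\X}(f+\sum_i\lambda_i^*g_i)=f(x^*)$ \cite[Sec.~28]{R}.
This minimum is attained at $x^*$, so by (\ref{sc}),
\begin{equation}\label{lag}
f(x)-f(x^*)+\sum_{i\in I}\lambda_i^*g_i(x)\ge\frac{m_f}2\|x-x^*\|_2^2,\qquad x\in\X.
\end{equation}
We fix such a $\lambda^*$ and put $\kappa:=m+\|\lambda^*\|_1$.

Let $\beta_t$, $t\ge0$, be smooth and increase to infinity, and take $s_t=1/c_t=e^{-\beta_t}$
\cite[Assumption 3.1 and Remark 3.2]{LHLL}. The barrier objective and its domain are
$$
\Phi_t(x):=f(x)-e^{-\beta_t}\sum_{i\in I}\log(s_t-g_i(x)),\qquad
\hat K_t:=\{x\in\X: g_i(x)<s_t,\ \forall i\in I\}.
$$
The sets $\hat K_t$ are convex, contain $x^*$ and shrink as $t$ grows.
The function $\Phi_t$ is $m_f$-strongly convex and has compact sublevel sets, so it has a
unique minimizer $\hat x_t^*\in\hat K_t$.
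We work with the rescaled function $\Psi_t:=e^{\beta_t}(\Phi_t-f(x^*))$. Its derivatives are
$$
\nabla\Psi_t(x)=e^{\beta_t}\nabla f(x)+\sum_{i\in I}\frac{\nabla g_i(x)}{s_t-g_i(x)},\qquad
\partial_t\Psi_t(x)=\dot\beta_tD_t(x),
$$
where
$$
D_t(x):=e^{\beta_t}(f(x)-f(x^*))+\sum_{i\in I}\frac{s_t}{s_t-g_i(x)}.
$$
The next lemma is all that we need to know about $D_t$.

\begin{lemma}\label{key}
\normalfont
For every $x\in\hat K_t$,
\begin{equation}\label{two}
\frac{m_f}2e^{\beta_t}\|x-x^*\|_2^2-\|\lambda^*\|_1\;\le\;D_t(x)\;\le\;
\ip{\nabla\Psi_t(x)}{x-x^*}+m.
\end{equation}
In particular,
\begin{equation}\label{dist}
\|x-x^*\|_2\le\sqrt{\frac2{m_f}}
\Big(\sqrt{\Psi_t(x)-\Psi_t(\hat x_t^*)}+\sqrt\kappa\Big)e^{-\beta_t/2}.
\end{equation}
\end{lemma}
Proof. The left inequality follows from (\ref{lag}), because $e^{\beta_t}g_i(x)<1$ and the sum
in $D_t$ is positive. The right one follows from the convexity inequalities
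$$
\ip{\nabla f(x)}{x-x^*}\ge f(x)-f(x^*),\qquad
\frac{\ip{\nabla g_i(x)}{x-x^*}}{s_t-g_i(x)}\ge\frac{g_i(x)}{s_t-g_i(x)}
=\frac{s_t}{s_t-g_i(x)}-1 .
$$
At $x=\hat x_t^*$ the inner product in (\ref{two}) is nonpositive, so
$\frac{m_f}2e^{\beta_t}\|\hat x_t^*-x^*\|_2^2\le\kappa$.
By (\ref{sc}), we also have
$\frac{m_f}2e^{\beta_t}\|x-\hat x_t^*\|_2^2\le\Psi_t(x)-\Psi_t(\hat x_t^*)$ for every $x\in\hat K_t$.
The triangle inequality gives (\ref{dist}).\hfill$\Box$

\begin{remark}
\normalfont
The right half of (\ref{two}) is the computation behind the classical gap bound $m/c$
\cite[Sec.~11.2]{BV}. We carry it out at an arbitrary point and keep the terms
$s_t/(s_t-g_i)$, which are exactly the singular terms produced by the moving slack.
\end{remark}

\section{Continuous-time Dynamical System}

\subsection{The flow}

Let $h:\X\to\R$ be continuously differentiable and strongly convex, and set
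$$
V_h(x,z):=h(x)-h(z)-\ip{\nabla h(z)}{x-z}\ge0,\qquad M:=\max_{x,z\in\X}V_h(x,z).
$$
Thus $M$ is the constant $M_{h,\X}$ of \cite[Remark 2.1]{LHLL}.
Let $\alpha_t$ and $\gamma_t$ be smooth functions obeying the ideal scaling conditions
$\dot\beta_t\le e^{\alpha_t}=\dot\gamma_t$, so that
$b_t:=\dot\beta_te^{-\alpha_t}\in[0,1]$.
In terms of the extrapolated point $Z_t=X_t+e^{-\alpha_t}\dot X_t$, the system
\cite[(3.4)]{LHLL} reads
\begin{equation}\label{ode}
\dot X_t=e^{\alpha_t}(Z_t-X_t),\qquad
\frac d{dt}\nabla h(Z_t)=-e^{\alpha_t}q_t,\qquad
q_t:=e^{\beta_t}\nabla\Phi_t(X_t).
\end{equation}
Note that $q_t=\nabla\Psi_t(X_t)$. As in \cite{LHLL}, we consider a given solution.
This means that $X_t\in\hat K_t$ and $Z_t\in\X$, so that both sides are defined, and that
$X_t$ and $\nabla h(Z_t)$ are differentiable in $t$ and satisfy (\ref{ode}).

For any differentiable curve $w_t$ in $\X$,
\begin{equation}\label{dV}
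\frac d{dt}V_h(w_t,Z_t)=e^{\alpha_t}\ip{q_t}{w_t-Z_t}+\ip{\nabla h(w_t)-\nabla h(Z_t)}{\dot w_t}.
\end{equation}
This is the usual computation of \cite{KBB,WWJ}. Indeed, with $p=\nabla h(Z_t)$ we have
$V_h(w,Z_t)=h(w)-\ip pw+h^*(p)$, where $h^*(p)=\max_z\{\ip pz-h(z)\}$.
The maximizer is unique and equals $Z_t$, so $h^*$ is differentiable with
$\nabla h^*(p)=Z_t$, and the chain rule applies.
For $w_t=X_t$, the last term of (\ref{dV}) equals $-e^{\alpha_t}(V_h(X_t,Z_t)+V_h(Z_t,X_t))$.

\subsection{Convergence rate of the flow}

We can now prove the main result.

\begin{thm}\label{main}
\normalfont
Let $X_t$ solve (\ref{ode}), and put
$\E_0:=e^{\beta_0}(\Phi_0(X_0)-\Phi_0(\hat x_0^*))+V_h(\hat x_0^*,Z_0)$.
Then, for all $t\ge0$,
$$
\|X_t-x^*\|_2\le\sqrt{\frac2{m_f}}\Big(\sqrt{\E_0+\kappa+4M}+\sqrt\kappa\Big)e^{-\beta_t/2}.
$$
In particular, $\lim_{t\to\infty}\|X_t-x^*\|_2=0$.
\end{thm}
Proof. Fix $T\ge0$ and let $y:=\hat x_T^*$. For $t\in[0,T]$ we have $y\in\hat K_t$, so we may define
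\begin{equation}\label{F}
\F_t:=\Psi_t(X_t)-\Psi_t(y)+V_h(x^*,Z_t)+V_h(y,Z_t)-V_h(X_t,Z_t).
\end{equation}
We drop the subscript $t$ and differentiate using (\ref{ode}) and (\ref{dV}).
The terms $\ip qZ$ cancel, and we are left with
\begin{equation}\label{dF}
e^{-\alpha}\dot\F=\big[b(D(X)-D(y))+\ip q{x^*-X}\big]+\ip q{y-X}+V_h(X,Z)+V_h(Z,X).
\end{equation}
By the right half of (\ref{two}), the bracket is at most $m-(1-b)D(X)-bD(y)$.
By the left half, this is at most $\kappa$.
Convexity gives $\ip q{y-X}\le\Psi(y)-\Psi(X)$. Hence
$$
e^{-\alpha}\dot\F+\F\le\kappa+V_h(x^*,Z)+V_h(y,Z)+V_h(Z,X)\le\kappa+3M .
$$
So $e^{\gamma_t}(\F_t-\kappa-3M)$ is nonincreasing, and $\F_T\le\max\{\F_0,\kappa+3M\}$.
Since $\Psi_0(y)\ge\Psi_0(\hat x_0^*)$, we have $\F_0\le\E_0+2M$. Therefore
$$
\Psi_T(X_T)-\Psi_T(\hat x_T^*)\le\F_T+M\le\E_0+\kappa+4M,
$$
and (\ref{dist}) gives the assertion at time $T$.\hfill$\Box$

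\begin{remark}
\normalfont
The first three terms of (\ref{F}) form an energy of the type used in \cite{WWJ}.
The last two produce the damping term $\F$ in the differential inequality. They are a Bregman
form of the position-velocity cross term in the perturbed energy method (see, e.g., \cite{HZ}).
A bounded kinetic term is absorbed in a similar way, for a different flow, in the proof of
\cite[Theorem 3.1]{H}. Because $y$ is fixed at the final time, the motion of $\hat x^*_t$ plays no role.
\end{remark}

The convergence proof is complete. The next two subsections compare it with other readings
of the statement in \cite{LHLL}.

\subsection{The constant $C_0$}

The computation in \cite{LHLL} applies to a flow in which $c$ and $s$ keep, throughout, the values
that they have at the time of the estimate. For that flow, (\ref{C0}) is true.

\begin{proposition}\label{frozen}
\normalfont
Fix $T\ge0$. Let $X_t\in\hat K_T$ solve (\ref{ode}) on $[0,T]$ with $\Phi_T$ in place of $\Phi_t$, and put
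$\E_t:=e^{\beta_t}(\Phi_T(X_t)-\Phi_T(\hat x_T^*))+V_h(\hat x_T^*,Z_t)$. Then
$$
\|X_T-x^*\|_2\le\sqrt{\frac2{m_f}}\big(\sqrt{\E_0}+\sqrt\kappa\big)e^{-\beta_T/2}.
$$
If $f$ is $L_f$-smooth, then (\ref{C0}) holds at $t=T$.
\end{proposition}
Proof. As in \cite{WWJ}, (\ref{dV}), convexity and $b_t\le1$ give
$$
e^{-\alpha_t-\beta_t}\dot\E_t=b_t(\Phi_T(X_t)-\Phi_T(\hat x_T^*))
+\ip{\nabla\Phi_T(X_t)}{\hat x_T^*-X_t}\le0 .
$$
Thus $\Psi_T(X_T)-\Psi_T(\hat x_T^*)\le\E_T\le\E_0$, and (\ref{dist}) applies.
The last claim follows from $L_f\ge m_f$ (it is trivial if $\X$ is a point).\hfill$\Box$

\medskip
With moving parameters, no constant that depends only on $\E_0$, $m_f$, $L_f$, $m$ and $\lambda^*$
can work. The reason is that a large $h$ makes the trajectory slow to follow $\hat x_t^*$.

\begin{example}\label{ex}
\normalfont
Let $\X=[-1,1]$, $f(x)=x^2/2+x/6$, $m=1$, $g_1(x)=-x$ and $h(x)=\mu x^2/2$ with $\mu\ge8$.
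Then $x^*=0$, $\lambda^*=1/6$ and $m_f=L_f=1$.
Take $\alpha_t=t$ and $\beta_t=\gamma_t=e^t-1$, so that $\hat x_0^*=1/2$, and start from $X_0=Z_0=1/2$.
Then $\E_0=0$ and $C_0=2\sqrt{7/3}$ for every $\mu$.
In the time variable $\tau=\beta_t$, system (\ref{ode}) becomes
$$
X'=Z-X,\qquad Z'=-\frac1\mu\Big(e^\tau\big(X+\tfrac16\big)-\frac1{e^{-\tau}+X}\Big).
$$

We first check that the solution is global and admissible. Put $v=e^\tau X$ and
$H=e^\tau f(X)-\log(1+v)+\mu Z^2/2$. Then $H'=-e^\tau X^2/2\le0$, and so
$$
\frac v6-\log(1+v)+\frac\mu2Z^2\le H\le H(0)<\frac\mu8 .
$$
Hence $v$ stays away from $-1$. Since $v/6-\log(1+v)\ge5/6-\log6>-1$, we also get
$Z^2\le1/4+2/\mu\le1/2$, and then $X^2\le1/2$ by the first equation.
Thus the solution exists for all time, with $X_t\in\hat K_t$ and $Z_t\in\X$.

For $1/\mu=0$ the solution is $X\equiv Z\equiv1/2$. By continuous dependence on the parameter
$1/\mu$, we have $X(\tau)\to1/2$ as $\mu\to\infty$ for each fixed $\tau$.
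As $C_0e^{-2}<0.42$, inequality (\ref{C0}) fails at $\tau=4$ for large $\mu$.
A larger $\tau$ rules out any other constant independent of $\mu$.
\end{example}

\subsection{Extrapolated points outside $\X$}

Suppose now that $h$ is continuously differentiable and strongly convex on all of $\R^n$, and allow
$Z_t\in\R^n$. Formula (\ref{dV}) and Proposition \ref{frozen} are unaffected.
For moving parameters we have the following result.

\begin{proposition}\label{wide}
\normalfont
In this setting, every solution of (\ref{ode}) satisfies
\begin{itemize}
\item[(i)] $\|X_t-x^*\|_2=O(e^{-\beta_t/2})$, provided that $Z_t$ is bounded or $\sup_tb_t<1$;
\item[(ii)] $\|X_t-x^*\|_2=O(\sqrt{1+\gamma_t-\gamma_0}\;e^{-\beta_t/2})$;
\item[(iii)] $\lim_{t\to\infty}\|X_t-x^*\|_2=0$.
\end{itemize}
\end{proposition}
Proof. If $Z_t$ is bounded, the proof of Theorem \ref{main} applies with $M$ taken over a compact set
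containing $\X$ and all the $Z_t$. In general, there is a constant $C\ge0$ such that, for $x,w\in\X$ and $z\in\R^n$,
\begin{equation}\label{cmp}
V_h(w,z)-2V_h(x,z)=h(w)+h(2x-w)-2h(x)-V_h(2x-w,z)\le C .
\end{equation}
Let $\sup_tb_t\le\rho\le1$ and $\theta=(1-\rho)/3$. In (\ref{F}), replace the coefficients
$1,1,-1$ of the divergences by $\rho,\theta,2\theta$. Their sum is still $1$, and (\ref{dF}) becomes
\begin{align*}
e^{-\alpha}\dot\F&=\big[b(D(X)-D(y))+\rho\ip q{x^*-X}\big]+\theta\ip q{y-X}
-2\theta\big(V_h(X,Z)+V_h(Z,X)\big)\\
&\le\rho\kappa-\theta\big(\Psi(X)-\Psi(y)+2V_h(X,Z)\big)\le\kappa+\theta(C-\F),
\end{align*}
by (\ref{two}), convexity and (\ref{cmp}). Moreover, $\F_0$ is bounded above uniformly in $T$.
If $\rho<1$, it follows that $\F_T$ is bounded above. The choice $\rho=1$ gives
$\F_T\le\F_0+\kappa(\gamma_T-\gamma_0)$.
Since now $\Psi_T(X_T)-\Psi_T(\hat x_T^*)\le\F_T$, (\ref{dist}) yields (i) and (ii).

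For (iii), take $w\in\X$ and $\varepsilon>0$ with $g_i(w)\le-\varepsilon$ for all $i$.
Put $u_i=s_t-g_i(X_t)$, and choose a constant $\Gamma$ with $u_i\le\Gamma$ for all $i$ and $t$. Define
$$
W:=f(X)-f(w)+sN,\qquad
N:=\sum_{i\in I}\log\frac\Gamma{u_i}+\frac13V_h(w,Z)+\frac23V_h(X,Z)\ge0 .
$$
Using (\ref{dV}) and $0\le-\dot s\le e^\alpha s$, we find
$$
3e^{-\alpha}\dot W\le s\Big(\ip q{w-X}+\sum_{i\in I}\frac{3s}{u_i}-2V_h(X,Z)\Big).
$$
Convexity gives $\ip q{w-X}\le e^\beta(f(w)-f(X))+m-\sum_i(s+\varepsilon)/u_i$.
Together with (\ref{cmp}), this yields
$$
3e^{-\alpha}\dot W+W\le s\Big(m+C+\sum_{i\in I}\Big(\log\frac\Gamma{u_i}-\frac{\varepsilon-2s}{u_i}\Big)\Big).
$$
Once $s\le\varepsilon/4$, the sum is bounded above by a constant. Since $s_t\to0$ and
$\gamma_t-\gamma_0\ge\beta_t-\beta_0\to\infty$, integration with the factor $e^{\gamma_t/3}$ gives
$\limsup W\le0$. Hence $\limsup f(X_t)\le f(w)$.
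Strictly feasible points $w$ come arbitrarily close to $x^*$, so $\limsup f(X_t)\le f(x^*)$.
Now (\ref{lag}) and $g_i(X_t)<s_t$ give (iii).\hfill$\Box$

\begin{remark}
\normalfont
When $\dot\beta_t=e^{\alpha_t}$, the extra factor in (ii) is of order $\sqrt{\beta_t}$.
We do not know whether it can be removed for unbounded $Z_t$.
\end{remark}

\section{Conclusions}

We proved that the accelerated barrier flow of \cite{LHLL} converges at the rate $O(e^{-\beta_t/2})$,
using only inequality (\ref{two}) and the Lyapunov function (\ref{F}).
The argument accounts for the motion of the barrier and does not need $L_f$-smoothness.
The constant stated in \cite{LHLL} holds, and can be lowered, for fixed barrier parameters.
For moving parameters it has to be replaced by one that reflects the size of $h$.
We have not considered the discrete-time algorithms of \cite{LHLL}.

\end{document}
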